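# The Falsification Adaptive Set in Nonlinear Instrumental Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which parameter values should be reported when the data reject a nonlinear instrumental variable model? Masten and Poirier (2021) propose the *falsification adaptive set* (FAS), the values consistent with some minimal non-refuted relaxation of the exclusion restrictions. They compute it for linear models and leave random coefficients logit demand open. We compute it for smooth nonlinear models with $K$ parameters. Our main condition is local: any $K$ instruments either identify the parameter locally at every point or have a singular Jacobian at every point. Under this condition and a properness condition, membership in the FAS is decided by the signs of the implied direct effects and by the Jacobian at one point. For any scalar parameter that satisfies the same condition, the FAS is the interval spanned by the just-identified GMM estimands, provided these exist. No convexity is assumed. We also prove that the condition is necessary for the FAS to obey a sign rule that is the same for all values of the true direct effects. The linear theorems follow as a special case, without their general position assumptions. For logit demand with one random coefficient, we obtain the FAS for price elasticities from 2SLS regressions and one-dimensional searches.

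**JEL classification:** C18; C26; C36; C51

**Keywords:** Instrumental Variables, Nonlinear GMM, Partial Identification, Global Univalence

## 1 Introduction

Structural models estimated by GMM often fail their overidentification tests. Masten and Poirier (2021), henceforth MP, suggest a response. Allow each instrument a bounded direct effect, find the smallest bounds that the data do not refute, and report every parameter value consistent with one of these minimal relaxations. They call the result the falsification adaptive set.

Their main theorem computes this set in the linear model. With one endogenous variable, it is the interval between the smallest and largest just-identified 2SLS estimands. With $K$ endogenous variables and first stages in general position, it is a union of simplices with those estimands as vertices, and the interval formula holds for each coefficient. MP point to random coefficients logit demand as an important extension and leave it to later work.[^1]

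[^1]: We use the numbering of the long version, arXiv:1812.11598. The results just described are its theorems 2–4 and corollary 4. The extension is raised in its section 4.4.

Nonlinearity creates a specific difficulty. A parameter value belongs to the FAS when no other value, however distant, implies smaller direct effects. In the linear model, convexity reduces this to a local comparison. In a nonlinear model the relaxed identified sets need not be convex, and first order conditions can be misleading.

We give three main results. First, we show that a local identification condition, *stable relevance*, restores the equivalence of the local and global comparisons in proper models. The falsification frontier and the FAS are then described by finitely many sign patterns of the moment function, which can be read off one Jacobian matrix (theorem 1). Second, we extend the interval formula, with just-identified GMM estimands in place of 2SLS estimands (theorem 2). Third, we show that stable relevance cannot be weakened. Among proper models that are identified when the direct effects are known, it holds if and only if a fixed sign rule describes the FAS for all values of the true direct effects (theorem 3).

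The first two results rest on a global univalence theorem (proposition 2). It says that the moment function produces the same sign patterns over finite distances as its Jacobian does. Global identification of each just-identified model is a consequence, so we do not have to assume it.

Every linear model satisfying the usual rank condition has stable relevance. Our theorems therefore contain MP's, and they also cover first stages that are not in general position. In nonlinear models stable relevance is a real restriction, but it concerns a known function of the distribution of the data. With one random coefficient, it says that finitely many functions of one variable are each strictly monotone or constant.

Section 2 presents the general results. Section 3 applies them to the linear model and to demand estimation. All of our analysis is at the population level. Appendix A discusses the related literature, and appendices B and C contain the proofs.

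## 2 The Nonlinear Model with Multiple Instruments

### 2.1 Model and Identification

Let $W$ be the vector of observables. It includes an $L$-vector of instruments $Z$ with $\operatorname{var}(Z)$ invertible. The parameter $\theta$ lies in a connected open set $\Theta\subseteq\mathbb R^K$. For a known residual function $\rho$, the model is

$$\rho(W,\theta)=Z'\gamma+U,\qquad \operatorname{cov}(Z,U)=0, \tag{1}$$

with no other restriction on $U$. The baseline model sets the direct effects $\gamma$ to zero. The relaxation indexed by $\delta\in\mathbb R^L_{\ge0}$ requires only $|\gamma|\le\delta$. Absolute values, signs and inequalities of vectors are componentwise throughout.

Define the *implied direct effects*

$$g(\theta)=\operatorname{var}(Z)^{-1}\operatorname{cov}(Z,\rho(W,\theta)),$$

which we assume exist. A pair $(\theta,\gamma)$ satisfies (1) exactly when $\gamma=g(\theta)$. Hence the identified set under relaxation $\delta$ is

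$$\Theta_I(\delta)=\{\theta\in\Theta:|g(\theta)|\le\delta\}.$$

Following MP, the *falsification frontier* FF consists of the minimal elements of $\{\delta:\Theta_I(\delta)\ne\emptyset\}$, and

$$\text{FAS}=\bigcup_{\delta\in\text{FF}}\Theta_I(\delta).$$

The FAS for a function of $\theta$ is the image of this set. Say that $\theta'$ *dominates* $\theta$ if $|g(\theta')|\le|g(\theta)|$ and $|g(\theta')|\ne|g(\theta)|$. The following restatement of the definitions is our starting point.

**Proposition 1.** The FAS is the set of undominated points of $\Theta$, and $\text{FF}=\{|g(\theta)|:\theta\in\text{FAS}\}$.

It is useful to append further functions of $\theta$ to $g$. Let $F=(F_1,\dots,F_M)$, where $M\ge L$ and the first $L$ components are $g$. The remaining components, if any, are chosen by the researcher. They may be parameters of interest, or coordinates of $\theta$ that range over a bounded interval. Write $F_S$ for the subvector with indices in $S$, and $D$ for the Jacobian.

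**Assumption A1** (Relevance). $F$ is continuously differentiable, and $Dg$ has rank $K$ at some point.

**Assumption A2** (Stable relevance). For each $S\subseteq\{1,\dots,M\}$ with $|S|=K$, either $\det DF_S$ is zero on all of $\Theta$, or each point of $\Theta$ has a neighborhood on which $F_S$ is injective.

**Assumption A3** (Properness). There is a product $R$ of open intervals, possibly unbounded, such that $F(\Theta)\subseteq R$ and $F^{-1}(Q)$ is compact for every compact $Q\subseteq R$.

A2 holds if each $K\times K$ minor of $DF$ is either always zero or never zero. It is weaker than this, since it allows a function like $\theta^3$. It places no restriction on which subsets are relevant. A3 holds with $R=\mathbb R^M$ if $\Theta=\mathbb R^K$ and $\|g(\theta)\|\to\infty$ as $\|\theta\|\to\infty$. It also holds if $\Theta$ is a product of open intervals and the coordinates of $\theta$ are included in $F$.

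Call a $K$-element set $S$ a *basis* if $\det DF_S$ is not identically zero. It is an *instrument basis* if also $S\subseteq\{1,\dots,L\}$. Under A1 and A2 there is a dense open set of points at which $\det DF_S\neq0$ for all bases $S$ at once (lemma 1). Fix one such point $\theta^\circ$ and let

$$G=DF(\theta^\circ),$$

with rows $G_1,\dots,G_M$. The first $L$ rows have rank $K$.

### 2.2 The Falsification Frontier

Our first step shows that this one matrix governs comparisons between any two parameter values.

**Proposition 2.** Suppose A1–A3 hold. Then:

1. For every $\theta\in\Theta$,
$$\{\operatorname{sign}(F(\theta')-F(\theta)):\theta'\in\Theta\}=\{\operatorname{sign}(Gv):v\in\mathbb R^K\}.$$
2. For every basis $S$, $F_S$ is injective on $\Theta$.
3. For every product of intervals $Q$, the set $F^{-1}(Q)$ is connected or empty.

Part 1 implies that the choice of $\theta^\circ$ is immaterial. Part 3 implies that every nonempty identified set $\Theta_I(\delta)$ is connected.

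We prove part 3 first. Given two points, we enlarge the box spanned by their images until its preimage connects them. At the first size where this happens, the connection cannot be pulled inside a smaller box. A2 implies that the points obstructing such a move form an open and closed subset of the connecting set, which is impossible. Parts 1 and 2 follow by carrying local information along connected sets.

For a sign vector $s\in\{-1,0,1\}^L$, define the cone

$$C(s)=\{v\in\mathbb R^K:\ s_\ell G_\ell v\ge0\text{ if }s_\ell\ne0,\ \ G_\ell v=0\text{ if }s_\ell=0,\ \ \ell=1,\dots,L\}.$$

Call $s$ *bounded* if $C(s)=\{0\}$. This can be checked by linear programming.

An *instrument circuit* is a nonzero $\lambda\in\mathbb R^L$ with $\sum_\ell\lambda_\ell G_\ell=0$ whose support is minimal among such vectors. Its support is a minimal set of instruments carrying an overidentifying restriction. Let $\Lambda$ be the set of instrument circuits, and put

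$$\mathcal P_\lambda=\{\theta\in\Theta:\lambda_\ell\, g_\ell(\theta)\ge0\text{ for all }\ell\}.$$

There are finitely many distinct sets $\mathcal P_\lambda$.

**Theorem 1.** Suppose A1–A3 hold. Then:

1. $\text{FAS}=\{\theta\in\Theta:\operatorname{sign}g(\theta)\text{ is bounded}\}$. The falsification frontier is the image of this set under $|g|$, and $\Theta_I(\delta)$ is a singleton for each $\delta\in\text{FF}$.
2. Equivalently,
$$\text{FAS}=\bigcap_{\ell=1}^L\Big(\{\theta:g_\ell(\theta)=0\}\ \cup\bigcup_{\lambda\in\Lambda:\ \lambda_\ell\ne0}\mathcal P_\lambda\Big).$$
3. If $L>K$ and every set of $K$ instruments is a basis, then $\text{FAS}=\bigcup_{\lambda\in\Lambda}\mathcal P_\lambda$.

To decide whether $\theta$ is in the FAS, one therefore evaluates $L$ moments at $\theta$ and looks up their signs. No search over other parameter values is needed. In the linear model, the nonempty sets $\mathcal P_\lambda$ in part 3 are MP's simplices.

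### 2.3 The Falsification Adaptive Set for Scalar Parameters

For an instrument basis $S$, consider the just-identified model that excludes $Z_S$ and controls for the other instruments. Its GMM estimand solves $g_S(\theta)=0$. By proposition 2 there is at most one solution.

**Assumption A4** (Existence). For each instrument basis $S$, the equation $g_S(\theta)=0$ has a solution $\theta_S\in\Theta$.

**Theorem 2.** Suppose A1–A4 hold. Then the FAS is compact, is connected, and contains every $\theta_S$. For each component $h$ of $F$, the FAS for $h(\theta)$ is

$$\Big[\min_S h(\theta_S),\ \max_S h(\theta_S)\Big], \tag{2}$$

where $S$ ranges over the instrument bases.

As in the linear model, (2) involves no sensitivity parameters. To use it for a parameter $h$, append $h$ to $F$ and check A2. For a continuous $h$ that fails this check, the FAS is still a compact interval, but it may be wider than (2).

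**Example 1.** Let $\Theta=\mathbb R^2$ and $F=g=(\theta_1,\ \theta_2,\ \theta_1^3+\theta_2^3-1)$. A1–A4 hold, although two of the minors vanish on lines. The just-identified estimands are $(0,0)$, $(1,0)$ and $(0,1)$. At $\theta^\circ=(1,1)$ the circuits are the multiples of $(3,3,-1)$, so

$$\text{FAS}=\{\theta\ge0:\theta_1^3+\theta_2^3\le1\}.$$

This is larger than the convex hull of the estimands. The FAS for $\theta_1$ is $[0,1]$, as theorem 2 predicts. The FAS for $\theta_1+\theta_2$ is $[0,2^{2/3}]$, whereas (2) would give $[0,1]$. Thus the requirement that $h$ satisfy A2 cannot be dropped.

**Remark 1.** The proofs use only the function $g$. Replacing it with $\operatorname{cov}(Z,\rho(W,\theta))$ gives the FAS for relaxations of exogeneity. More generally, each pattern of exclusion and exogeneity failures in Apfel and Windmeijer (2026) corresponds to an invertible linear transformation of $g$. When the transformed function satisfies our assumptions, theorems 1 and 2 give the FAS for that pattern, for any $K$.

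**Remark 2.** The results can be localized. Let $\Theta'=\{\theta:|g_\ell(\theta)|<\bar\delta_\ell\text{ for all }\ell\}$. Suppose $\Theta'$ is connected and $\Theta_I(\delta)$ is compact whenever $\delta_\ell<\bar\delta_\ell$ for all $\ell$. Then A3 holds for $g$ on $\Theta'$. Only points of $\Theta'$ can dominate points of $\Theta'$. So if A1 and A2 hold on $\Theta'$, theorem 1 describes $\text{FAS}\cap\Theta'$, however badly behaved $g$ is elsewhere.

### 2.4 Necessity of Stable Relevance

Could a weaker assumption than A2 deliver the same kind of answer? For $c\in\mathbb R^L$, let $\text{FAS}(c)$ be the FAS when $g$ is replaced by $g-c$. In a model with an additive outcome, varying $c$ varies the true direct effects and holds everything else fixed. In the linear model, one rule serves for all $c$.

**Theorem 3.** Let $F=g$. Suppose A1 and A3 hold and $g$ is injective. Then the following are equivalent:

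- (i) A2 holds.
- (ii) There is a set $\mathcal S$ of sign vectors such that $\text{FAS}(c)=\{\theta:\operatorname{sign}(g(\theta)-c)\in\mathcal S\}$ for every $c$.

Suppose in addition that $L>K$ and that all $K\times K$ minors of $Dg$ are nonzero at some point. Then (i) and (ii) are also equivalent to:

- (iii) For every $c$, there is a set $\mathcal S(c)$ of sign vectors such that $\text{FAS}(c)=\{\theta:\operatorname{sign}(g(\theta)-c)\in\mathcal S(c)\}$.

Injectivity of $g$ means that $\theta$ would be identified if $\gamma$ were known. Condition (iii) asks only that the FAS be a union of the cells cut out by the surfaces $\{g_\ell=c_\ell\}$. Under the additional hypothesis, then, a failure of A2 means that for some values of the direct effects no such union equals the FAS.

Properness cannot be dropped from theorem 1 either.

**Example 2.** Let $\theta=(r,t)\in(1,\infty)\times\mathbb R$ and

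$$F=g=(r\cos t-2,\ \ r\sin t,\ \ r\cos t+r\sin t+t/2).$$

The pair $(g_1,g_2)$ is a local coordinate system. In it, $g_3$ has partial derivatives $1-\sin t/(2r)$ and $1+\cos t/(2r)$, both positive. So no minor vanishes, and A1 and A2 hold. The point $(2,2\pi)$ has the bounded sign vector $(0,0,1)$, but it is dominated by $(2,0)$.

## 3 Two Applications

### 3.1 The Linear Model

Let $\rho=Y-X'\beta$. Then $g(b)=\psi-\Pi b$, where $\psi$ and $\Pi$ are the reduced form and first stage coefficients. When the $K\times K$ submatrix $\Pi_S$ is invertible, let $\beta_S=\Pi_S^{-1}\psi_S$.

**Corollary 1.** Suppose $\Pi$ has rank $K$. Then:

1. The FAS is the union of the bounded closed cells, of all dimensions, into which the equations $\psi_\ell=\Pi_\ell b$ divide $\mathbb R^K$.
2. For every $\alpha\in\mathbb R^K$, the FAS for $\alpha'\beta$ is $[\min_S\alpha'\beta_S,\ \max_S\alpha'\beta_S]$, where $S$ ranges over the sets with $\Pi_S$ invertible.
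3. If $L>K$ and every $\Pi_S$ is invertible, then
$$\text{FAS}=\bigcup_{|\mathcal L|=K+1}\operatorname{conv}\{\beta_{\mathcal L\setminus\{\ell\}}:\ell\in\mathcal L\}.$$

Part 2 contains MP's theorem 2 and the interval formula in their corollary 4. Part 3 contains their theorems 3 and 4. For $K>1$, MP assume that every $\Pi_S$ is invertible and that any $K+1$ rows of $\Pi$ are affinely independent. Parts 1 and 2 use neither condition, and part 3 uses only the first. The difference matters when, for example, two endogenous variables each have two instruments of their own. The FAS is then a rectangle.

### 3.2 Random Coefficients Logit Demand

In the model of Berry, Levinsohn, and Pakes (1995), let $\sigma$ denote the parameters of the distribution of the random coefficients. Inverting the market shares as in Berry (1994) gives mean utilities $m(W,\sigma)$, and the residual is

$$\rho(W,\theta)=m(W,\sigma)-X'\beta .$$

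Here $\beta\in\mathbb R^p$ with $p\geq1$, and $\sigma$ lies in a product $\Sigma\subseteq\mathbb R^d$ of open intervals. Thus $K=p+d$ and

$$g(\beta,\sigma)=\psi(\sigma)-\Pi\beta,\qquad \psi(\sigma)=\operatorname{var}(Z)^{-1}\operatorname{cov}(Z,m(W,\sigma)).$$

We assume $\psi$ is continuously differentiable and take $F=(g,\sigma)$. The Jacobian of $F$ does not depend on $\beta$.

Consider a continuous parameter of the form

$$h(\beta,\sigma)=a_0(\sigma)+a(\sigma)'\beta. \tag{3}$$

This class includes each coefficient $\beta_k$. It also includes own and cross price elasticities at the observed data, when utility is linear in price and the random coefficients enter additively. The reason is that $\sigma$ and the observed shares determine all individual choice probabilities, after which the elasticities are affine in the mean price coefficient.

Let $T$ range over the sets of $p$ instruments with $\Pi_T$ invertible. Define

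$$\beta_T(\sigma)=\Pi_T^{-1}\psi_T(\sigma),\qquad \Sigma_T=\{\sigma\in\Sigma:\operatorname{sign}g(\beta_T(\sigma),\sigma)\text{ is bounded}\}.$$

The first object is the 2SLS estimand with outcome $m(W,\sigma)$, excluded instruments $Z_T$, and the other instruments as controls.

**Corollary 2.** Suppose A1, A2 and A4 hold for $F=(g,\sigma)$. Then the FAS for each component of $\sigma$ is the interval spanned by its just-identified estimands. The FAS for the parameter (3) is

$$\Big[\min_T\min_{\sigma\in\Sigma_T}h(\beta_T(\sigma),\sigma),\ \ \max_T\max_{\sigma\in\Sigma_T}h(\beta_T(\sigma),\sigma)\Big]. \tag{4}$$

No version of A2 is required of $h$. With one random coefficient, everything in this result becomes explicit. For a set $S$ of $p+1$ instruments, let

$$\Delta_S(\sigma)=\det\big[\,\Pi_S\ \ \psi_S(\sigma)\,\big].$$

**Corollary 3.** Let $d=1$.

1. A1 and A2 hold if and only if each $\Delta_S$ is constant or strictly monotone on $\Sigma$, and at least one is strictly monotone.
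2. In that case, the instrument bases are the sets $S$ with $\Delta_S$ strictly monotone, and A4 holds if and only if each of these functions has a root $\sigma_S\in\Sigma$.
3. If A4 also holds, the FAS for $\sigma$ is $[\min_S\sigma_S,\max_S\sigma_S]$, and (4) holds with
$$\Sigma_T=\Big[\min_{S\supset T}\sigma_S,\ \max_{S\supset T}\sigma_S\Big].$$
Here $S$ ranges over instrument bases.

In practice, one inverts the shares along a grid of values of $\sigma$ and regresses the mean utilities on $Z$. The resulting curves $\Delta_S$ show whether the assumptions are plausible, and their roots give the intervals in (4).

## 4 Conclusion

### Summary

We extended the characterization of the falsification adaptive set from linear to nonlinear instrumental variable models. Under stable relevance and properness, the set is determined by the signs of the implied direct effects. For parameters that share stable relevance, it is the range of the just-identified estimands. Stable relevance is also necessary for a fixed sign rule, so it marks the limit of this kind of characterization.

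### Future Research

Stable relevance becomes more demanding as instruments are added, and it may fail in a given demand application. We give no formula for that case beyond remark 2. We have also not studied inference. The endpoints of (2) are the minimum and maximum of finitely many GMM estimands, which suggests using methods for union bounds such as Bei (2025). Accounting for sampling error in the check of A2 is a further open problem.

## Appendix A: Related Literature

### Falsification

The frontier and the FAS are due to MP, who build on the relaxations of Small (2007) and Conley, Hansen, and Rossi (2012). The closest later paper is Apfel and Windmeijer (2026). They allow any mixture of exclusion and exogeneity failures, in a linear model with one endogenous variable. Li, Kédagni, and Mourifié (2024) study minimal discrete relaxations in general models, and Hounyo (2026) develops inference for a finite menu of such relaxations. Diegert, Masten, and Poirier (2026) treat heterogeneous effects, and Acerenza and Gandelman (2026) derive an FAS for markups. We are not aware of an earlier characterization of the FAS for a general nonlinear moment function, or of a converse like theorem 3.

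### Undominated Approximations

By proposition 1, the FAS is a Pareto set of absolute residuals, an object familiar in approximation theory. Motzkin and Walsh (1959) describe such sets for polynomials through sign changes of the residuals. Rice (1961) treats nonlinear families on an interval under global interpolation hypotheses. Those results are precursors of theorem 1, in a setting where the points are ordered and the circuits alternate in sign. We allow any circuit structure and derive the global properties from local ones.

In the linear case, Ben-Tal and Teboulle (1990) show that weighted least squares solutions lie in the convex hull of the solutions of the square subsystems. This is closely related to corollary 1, which we regard as a by-product.

### Global Univalence

When $M=K$, part 2 of proposition 2 is a version of Hadamard's global inverse theorem. Our use of a mountain pass argument follows the idea of Katriel (1994). Gale and Nikaido (1965) obtain injectivity from the signs of principal minors. Müller, Hofbauer, and Regensburger (2018) use maximal minors and sign vectors to study exponential maps. Komunjer (2012) and Forneron and Zhong (2023) derive global identification and convergence results for moment models from conditions on the Jacobian.

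The closest geometric work is Basu, Gabrielov, and Vorobjov (2013). They study definable maps whose graphs have connected intersections with coordinate cones, and they attach to each such map the matroid of a generic tangent space. The dichotomy in A2 is a local counterpart of their quasi-affine property, and lemma 2 parallels their coordinatewise monotonicity. Their definitions impose conditions on all coordinate sections of the graph. Proposition 2 obtains connectedness of the sections from a local condition and properness, with no definability.

## Appendix B: Proofs for Section 2

### Preliminaries

We use invariance of domain and Sard's theorem, which holds for $C^1$ maps between spaces of equal dimension. We also use two facts about a subspace $V\subseteq\mathbb R^M$. An *elementary vector* of $V$ is a nonzero element with minimal support. A vector $y$ *conforms* to $z$ if $y_jz_j>0$ whenever $y_j\ne0$.

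**Fact 1** (Rockafellar 1969, theorem 1). Each nonzero $z\in V$ is a finite sum of elementary vectors of $V$ that conform to $z$.

**Fact 2** (Rockafellar 1970, theorem 22.6). Let $I_1,\dots,I_M$ be nonempty real intervals of any kind, possibly single points. Exactly one of the following holds: (a) $V$ meets $\prod_jI_j$; (b) some elementary vector $\lambda$ of $V^\perp$ has $\lambda'z>0$ for all $z\in\prod_jI_j$.

Unless we say otherwise, $V$ is the range of $G$, and we call the elementary vectors of $V^\perp$ *circuits*. Call $d\in\mathbb R^M$ *admissible* if $\operatorname{sign}d=\operatorname{sign}(Gv)$ for some $v$. Apply fact 2 with $I_j=\{z:\operatorname{sign}z=\operatorname{sign}d_j\}$. This gives

$$d\text{ is admissible}\iff\text{every circuit }\lambda\text{ with }\lambda_jd_j\ge0\text{ for all }j\text{ has }\lambda_jd_j=0\text{ for all }j. \tag{5}$$

Let $Q(\theta,\theta')$ be the smallest product of closed intervals containing $F(\theta)$ and $F(\theta')$. Say that $\theta$ and $\theta'$ are *linked* if both lie in a compact connected subset of $F^{-1}(Q(\theta,\theta'))$.

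**Proof of proposition 1.** Let $\delta\in\text{FF}$ and $\theta\in\Theta_I(\delta)$. Then $|g(\theta)|\le\delta$ and $\Theta_I(|g(\theta)|)\neq\emptyset$, so minimality gives $|g(\theta)|=\delta$. A point dominating $\theta$ would also contradict minimality. Conversely, if $\theta$ is undominated, then $|g(\theta)|$ is a minimal non-refuted relaxation and its identified set contains $\theta$. ∎

### Local structure

Lemmas 1–3 assume A1 and A2 only.

**Lemma 1.** The points at which $\det DF_S\ne0$ for every basis $S$ form a dense open subset of $\Theta$.

**Proof.** For a basis $S$, the map $F_S$ is locally injective, and hence open by invariance of domain. If $\det DF_S$ vanished on a nonempty open set, the image of that set would be a nonempty open set of critical values. This contradicts Sard's theorem. So $\{\det DF_S\neq0\}$ is open and dense, and there are finitely many bases. ∎

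Thus $S$ is a basis if and only if $G_S$ is invertible. For a basis $S$, an *$S$-chart* is an open set $\mathcal N\subseteq\Theta$ with two properties. First, $F_{S'}$ is injective on $\mathcal N$ for every basis $S'$. Second, $F_S$ maps $\mathcal N$ homeomorphically onto a product of open intervals. By A2 and invariance of domain, each point lies in arbitrarily small $S$-charts. On a chart we use the coordinates $x=F_S(\theta)$, indexed by $S$, and write $F_j(\theta)=f_j(x)$.

**Lemma 2.** On every $S$-chart, for all $i\in S$ and all $j$, the function $f_j$ is strictly increasing, constant, or strictly decreasing in $x_i$ according as the $(j,i)$ entry of $GG_S^{-1}$ is positive, zero, or negative.

**Proof.** The claim is trivial for $j\in S$. Let $j\notin S$ and $S'=(S\setminus\{i\})\cup\{j\}$. By Cramer's rule, the entry is nonzero if and only if $S'$ is a basis.

**Case 1.** Suppose $S'$ is not a basis. By Sard's theorem, $F_{S'}(\Theta)$ has measure zero. Suppose $f_j(x_{-i},a)\ne f_j(x_{-i},b)$ for some $x_{-i}$, $a$ and $b$. By continuity and the intermediate value theorem, there is an open interval contained in the range of $f_j(\tilde x_{-i},\cdot)$ for all $\tilde x_{-i}$ near $x_{-i}$. Then $F_{S'}(\Theta)$ has nonempty interior, a contradiction. So $f_j$ is constant in $x_i$.

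**Case 2.** Suppose $S'$ is a basis. Since $F_{S'}$ is injective on the chart, $f_j(x_{-i},b)-f_j(x_{-i},a)$ is nonzero whenever $a<b$. The set of such triples $(x_{-i},a,b)$ is connected, so this difference has a single sign on the chart.

Two overlapping $S$-charts share a short segment in the direction of $x_i$, and so have the same sign. Since $\Theta$ is connected, all $S$-charts have the same sign. On a chart around $\theta^\circ$, the inverse function theorem gives $\partial f_j/\partial x_i=(GG_S^{-1})_{ji}\ne0$ at $F_S(\theta^\circ)$. This determines the sign. ∎

**Lemma 3.** Let $\theta\in\Theta$.

1. For each $v\in\mathbb R^K$, every neighborhood of $\theta$ contains a path starting at $\theta$ along which each $F_j$ is monotone, and whose endpoint $\theta'$ satisfies $\operatorname{sign}(F(\theta')-F(\theta))=\operatorname{sign}(Gv)$.
2. There is a neighborhood of $\theta$ in which every difference $F(\theta'')-F(\theta')$ is admissible.
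3. There is a neighborhood of $\theta$ in which any two points are linked.

**Proof.** *Part 1.* Suppose first that $y=Gv$ is an elementary vector, and pick $i$ with $y_i\ne0$. The rows $G_j$ with $y_j=0$ annihilate $v$, and they have rank exactly $K-1$. Indeed, if their rank were smaller, some $v'\neq0$ would be annihilated by them and by $G_i$, and $Gv'\ne0$ would have smaller support than $y$.

Let $S$ consist of $i$ and the indices of $K-1$ independent rows among them. Then $S$ is a basis, and $y$ equals $y_i$ times column $i$ of $GG_S^{-1}$. In an $S$-chart, move $x_i$ slightly in the direction of $y_i$. By lemma 2, each $F_j$ strictly increases, stays constant, or strictly decreases according to the sign of $y_j$.

For general $v\neq 0$, decompose $Gv$ by fact 1 and make one such short move for each summand in turn. The summands conform to $Gv$, so the resulting path has the required properties. For $v=0$, use the constant path.

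*Part 2.* Take the intersection of one $S$-chart around $\theta$ for each basis $S$. Let $\theta'$ and $\theta''$ lie in it, and let $d=F(\theta'')-F(\theta')$. Let $\lambda$ be a circuit with $\lambda_jd_j\ge0$ for all $j$, and fix $k\in\operatorname{supp}\lambda$.

By minimality of the support, the rows indexed by $\operatorname{supp}\lambda\setminus\{k\}$ are independent. Extend this index set to a basis $S$, which cannot contain $k$. Since $\lambda_kG_k=-\sum_{i\in S}\lambda_iG_i$, we have $\lambda_k(GG_S^{-1})_{ki}=-\lambda_i$.

In the $S$-chart, go from $\theta'$ to $\theta''$ by changing one coordinate at a time. By lemma 2, the step that changes $x_i$ by $d_i$ changes $\lambda_kf_k$ by an amount with the sign of $-\lambda_id_i\le0$. Hence $\lambda_kd_k\le0$, and so $\lambda_kd_k=0$. Now apply (5).

*Part 3.* Fix a basis $S$ and an $S$-chart $\mathcal N$ around $\theta$ on which part 2 holds. Let $B\subset\mathcal N$ be a compact neighborhood of $\theta$ such that $F_S(B)$ is a product of closed intervals. For $\theta',\theta''\in B$, the set

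$$A=\{\vartheta\in\mathcal N:F(\vartheta)\in Q(\theta',\theta'')\}$$

is a closed subset of $B$. Let $A'$ be its connected component containing $\theta'$, and let $\vartheta$ minimize $\sum_j|F_j(\vartheta)-F_j(\theta'')|$ over the compact set $A'$.

Suppose $d=F(\theta'')-F(\vartheta)\ne0$. By part 2, $d$ is admissible. By part 1, there is a short path in $\mathcal N$ from $\vartheta$ along which each $F_j$ with $d_j\ne0$ moves toward $F_j(\theta'')$ without reaching it, while the others are constant. This path stays in $A'$ and lowers the objective, a contradiction. Hence $d=0$. Since $F_S$ is injective on $\mathcal N$, we get $\theta''=\vartheta\in A'$. ∎

### From local to global

**Proof of proposition 2.** Compose each $F_j$ with an increasing $C^1$ diffeomorphism from the $j$th factor of $R$ onto $\mathbb R$. This multiplies the rows of $G$ by positive constants and affects neither the assumptions nor the conclusions. So we may take $R=\mathbb R^M$.

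Fix $\theta_0,\theta_1\in\Theta$ and write $Q(\theta_0,\theta_1)=\prod_j[a_j,b_j]$. Define

$$\varphi(\theta)=\max_j\max\{F_j(\theta)-b_j,\ a_j-F_j(\theta)\}.$$

Then $\varphi(\theta_0)=\varphi(\theta_1)=0$, and each set $\{\varphi\le t\}$ is compact by A3. Let $t^*$ be the infimum of the $t\ge0$ for which $\theta_0$ and $\theta_1$ lie in the same component of $\{\varphi\le t\}$. It is finite because $\Theta$ is path connected. A decreasing intersection of compact connected sets is connected. So both points lie in one component $\mathcal D$ of $\{\varphi\le t^*\}$.

Steps 1 and 2 show that $t^*=0$. Suppose instead that $t^*>0$, and let $\mathcal O=\{\varphi<t^*\}$.

**Step 1: Every point of $\mathcal D$ is in the closure of $\mathcal O$.** For $\theta\in\mathcal D$, let $e_j(\theta)=1$ if $F_j(\theta)=b_j+t^*$, let $e_j(\theta)=-1$ if $F_j(\theta)=a_j-t^*$, and let $e_j(\theta)=0$ otherwise. Say that a circuit $\lambda$ *blocks* $\theta$ if $\lambda_je_j(\theta)>0$ for all $j\in\operatorname{supp}\lambda$.

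Fix $\lambda$. The set of points that it blocks is closed in $\mathcal D$. It is also open in $\mathcal D$. To see this, suppose $\lambda$ blocks $\theta$. Every $\theta'\in\mathcal D$ satisfies $\lambda_j(F_j(\theta)-F_j(\theta'))\ge0$ for all $j$. If $\theta'$ is near $\theta$, then lemma 3.2 and (5) make all of these equalities, so $\lambda$ blocks $\theta'$.

The point $\theta_0$ is not blocked, because $e(\theta_0)=0$. Since $\mathcal D$ is connected, no circuit blocks any of its points.

Now fix $\theta\in\mathcal D$. Apply fact 2 with $I_j=(-\infty,0)$, $(0,\infty)$ or $\mathbb R$ according as $e_j(\theta)=1$, $-1$ or $0$. Alternative (b) would give a circuit $\lambda$ such that $-\lambda$ blocks $\theta$. So there is a $v$ with $e_j(\theta)G_jv<0$ whenever $e_j(\theta)\ne0$. By lemma 3.1 and continuity, there are points of $\mathcal O$ arbitrarily close to $\theta$.

**Step 2: A contradiction.** Call two points of $\mathcal O$ equivalent if some compact connected subset of $\mathcal O$ contains both. This is an equivalence relation. On $F^{-1}(Q(\theta',\theta''))$ we have $\varphi\le\max\{\varphi(\theta'),\varphi(\theta'')\}$. Hence linked points of $\mathcal O$ are equivalent.

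For $\theta\in\mathcal D$, let $\mathcal N_\theta$ be an open neighborhood as in lemma 3.3. The set $\mathcal N_\theta\cap\mathcal O$ is nonempty by step 1, and it lies in a single equivalence class $k(\theta)$. If $\theta'\in\mathcal D\cap\mathcal N_\theta$, then $\mathcal N_\theta\cap\mathcal N_{\theta'}$ is a neighborhood of $\theta'$, so it meets $\mathcal O$ by step 1. Thus $k(\theta')=k(\theta)$.

So $k$ is locally constant on $\mathcal D$, and therefore constant. Since $\theta_0\in k(\theta_0)$ and $\theta_1\in k(\theta_1)$, these two points are equivalent. They then lie in one component of $\{\varphi\le t\}$ for some $t\in[0,t^*)$, contrary to the definition of $t^*$.

We conclude that $t^*=0$ and $\mathcal D\subseteq F^{-1}(Q(\theta_0,\theta_1))$. Hence any two points of $\Theta$ are linked. A product of intervals that contains $F(\theta_0)$ and $F(\theta_1)$ contains $Q(\theta_0,\theta_1)$, so part 3 follows.

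**Step 3: Signs.** Let $d=F(\theta_1)-F(\theta_0)$, and let $\lambda$ be a circuit with $\lambda_jd_j\ge0$ for all $j$. Since $F(\mathcal D)\subseteq Q(\theta_0,\theta_1)$, every $\theta\in\mathcal D$ satisfies $\lambda_j(F_j(\theta)-F_j(\theta_0))\ge0$ for all $j$.

The set of $\theta\in\mathcal D$ at which all of these are equalities is closed and contains $\theta_0$. It is open in $\mathcal D$ by lemma 3.2 and (5). Hence it contains $\theta_1$, and $d$ is admissible by (5). This proves one inclusion in part 1. Lemma 3.1 gives the other.

**Step 4: Injectivity.** Let $S$ be a basis and suppose $d_S=0$. Choose $v$ with $\operatorname{sign}d=\operatorname{sign}(Gv)$. Then $G_Sv=0$, so $v=0$ and $d=0$. Thus $F$ is constant on $\mathcal D$. Since $F_S$ is locally injective, $\mathcal D$ is discrete. Being connected, it is a single point, and $\theta_0=\theta_1$. ∎

### The main theorems

**Proof of theorem 1.** *Part 1.* Fix $\theta$ and let $s=\operatorname{sign}g(\theta)$.

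Suppose $s$ is bounded and $|g(\theta')|\le|g(\theta)|$. Let $d=F(\theta)-F(\theta')$. For $\ell\le L$ we have $s_\ell d_\ell\ge0$, and $d_\ell=0$ if $s_\ell=0$. By proposition 2, $\operatorname{sign}d=\operatorname{sign}(Gv)$ for some $v$. Then $v\in C(s)=\{0\}$, so $d=0$ and $\theta'=\theta$. Hence $\theta$ is undominated and $\Theta_I(|g(\theta)|)=\{\theta\}$.

Suppose instead that $C(s)$ contains some $v\ne0$. Then $G_\ell v\ne0$ for some $\ell\le L$. Apply lemma 3.1 to $-v$, in a neighborhood where the nonzero components of $g(\theta)$ keep their signs. At the endpoint of the path, the zero components are still zero, no other component is larger in absolute value, and at least one is smaller. So $\theta$ is dominated. Proposition 1 completes the argument.

*Part 2.* The first $L$ rows of $G$ have rank $K$. So $s$ is bounded if and only if, for each $\ell$ with $s_\ell\ne0$, no $v\in C(s)$ has $s_\ell G_\ell v>0$.

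Fix such an $\ell$. Apply fact 2 to the range of the first $L$ rows, with $I_\ell=s_\ell\cdot(0,\infty)$ and $I_k=s_k\cdot[0,\infty)$ for $k\ne\ell$. It shows that no such $v$ exists if and only if some $\lambda\in\Lambda$ has $\lambda_\ell s_\ell>0$ and $\lambda_ks_k\ge0$ for all $k$. Since $s_\ell\neq0$, this says that $\theta\in\mathcal P_\lambda$ for some $\lambda$ with $\lambda_\ell\ne0$.

*Part 3.* Each instrument circuit now has $K+1$ nonzero entries, and $\Lambda\neq\emptyset$. Let $\theta\in\mathcal P_\lambda$ and $v\in C(s)$. The numbers $\lambda_\ell G_\ell v$ are nonnegative and sum to zero, so all of them vanish. The support of $\lambda$ contains a basis, so $v=0$ and $\theta\in\text{FAS}$.

Conversely, let $\theta\in\text{FAS}$. If $g(\theta)\ne0$, then part 2 places $\theta$ in some $\mathcal P_\lambda$. If $g(\theta)=0$, it lies in all of them. ∎

**Proof of theorem 2.** The sign vector of $g(\theta_S)$ vanishes on a basis, so it is bounded. Thus $\theta_S\in\text{FAS}$.

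**Step 1: Bounds.** Let $\theta\in\text{FAS}$, $s=\operatorname{sign}g(\theta)$, and $j\le M$. Consider the convex cone generated by the rows $s_\ell G_\ell$ with $s_\ell\ne0$ and $\pm G_\ell$ with $s_\ell=0$. Its dual cone is $C(s)=\{0\}$, so it is the whole space. By Carathéodory's theorem for cones,

$$-G_j=\sum_{\ell\in S}\mu_\ell G_\ell,\qquad \mu_\ell s_\ell\ge0,$$

where $S$ indexes linearly independent instrument rows. Adding terms with zero coefficients, we may take $S$ to be an instrument basis.

By proposition 2, there is a $v$ with $\operatorname{sign}(Gv)=\operatorname{sign}(F(\theta)-F(\theta_S))$. For $\ell\in S$ we have $g_\ell(\theta_S)=0$, so $\operatorname{sign}(G_\ell v)=s_\ell$. Hence $G_jv=-\sum_{\ell\in S}\mu_\ell G_\ell v\le0$, which gives $F_j(\theta)\le F_j(\theta_S)$.

The same argument with $G_j$ in place of $-G_j$ gives an instrument basis $S'$ with $F_j(\theta)\ge F_j(\theta_{S'})$. So $F_j(\text{FAS})$ lies in the interval (2).

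**Step 2: Compactness.** Define the closed cell

$$\Theta(s)=\{\theta:\operatorname{sign}g_\ell(\theta)\in\{0,s_\ell\}\text{ for all }\ell\}.$$

Replacing entries of $s$ by zero can only shrink $C(s)$. Hence the FAS is the union of the sets $\Theta(s)$ over bounded $s$. These sets are closed in $\Theta$. By step 1, $F$ maps them into a compact subset of $R$. By A3, they and the FAS are compact. Each nonempty $\Theta(s)$ is connected by proposition 2.

**Step 3: Each nonempty $\Theta(s)$ with $s$ bounded contains some $\theta_S$.** Among the sign vectors attained on $\Theta(s)$, let $s'$ have the most zeros, and let $T$ be its set of zeros. Every point of $\Theta(s')\subseteq\Theta(s)$ then has sign vector $s'$.

Suppose $G_T$ has rank less than $K$. Then there are $v$ and an instrument $\ell\notin T$ with $G_Tv=0$ and $s'_\ell G_\ell v<0$. Minimize $|g_\ell|$ over the compact set $\Theta(s')$. Starting from a minimizer, lemma 3.1 produces a point of $\Theta(s')$ with a smaller value, a contradiction. So $T$ contains an instrument basis $S$, and the points of $\Theta(s')$ solve $g_S=0$.

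**Step 4: The points $\theta_S$ lie in one component of the FAS.** Any two instrument bases are joined by a sequence of single exchanges. So it suffices to treat $S=T\cup\{i\}$ and $S'=T\cup\{j\}$ with $\theta_S\ne\theta_{S'}$.

Choose $v$ with $\operatorname{sign}(Gv)=\operatorname{sign}(F(\theta_{S'})-F(\theta_S))$. Then $v\neq0$ spans the kernel of $G_T$, and $G_iv$ and $G_jv$ are nonzero. Let $\theta$ belong to the connected set $F^{-1}(Q(\theta_S,\theta_{S'}))$, and let $s=\operatorname{sign}g(\theta)$. Then

$$s_T=0,\qquad s_i\in\{0,\operatorname{sign}(G_iv)\},\qquad s_j\in\{0,-\operatorname{sign}(G_jv)\}.$$

Any element of $C(s)$ has the form $\tau v$. The condition for $i$ forces $\tau\ge0$, and the condition for $j$ forces $\tau\le0$. So $s$ is bounded, and this connected set lies in the FAS.

Steps 2–4 show that the FAS is connected. Its image under $F_j$ is therefore an interval. That interval contains every $F_j(\theta_S)$, so by step 1 it equals (2). ∎

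**Proof of theorem 3.** Theorem 1, applied to $g-c$, shows that (i) implies (ii). Clearly (ii) implies (iii).

For the converses, fix any $\theta_0$. By A3, a compact neighborhood of $g(\theta_0)$ in $R$ has a compact preimage, on which $g$ is continuous and injective. Hence

$$g(\theta_n)\to g(\theta_0)\quad\text{implies}\quad\theta_n\to\theta_0. \tag{6}$$

**(ii) implies (i).** Let $S$ be a basis, and choose $\theta_0$ with $\det Dg_S(\theta_0)\ne0$. Let $s$ be any sign vector with $s_S=0$, and put $c=g(\theta_0)-\varepsilon s$ with $\varepsilon>0$.

If $|g(\vartheta)-c|\le|g(\theta_0)-c|$, then $g_S(\vartheta)=g_S(\theta_0)$ and $\|g(\vartheta)-g(\theta_0)\|_\infty\le2\varepsilon$. For small $\varepsilon$, (6) and the inverse function theorem force $\vartheta=\theta_0$. So $\theta_0\in\text{FAS}(c)$, and $s\in\mathcal S$.

Now suppose $g_S(\theta)=g_S(\theta')$, and put $c=g(\theta')$. The vector $\operatorname{sign}(g(\theta)-c)$ vanishes on $S$, so $\theta\in\text{FAS}(c)$. Thus $\theta'$ does not dominate $\theta$, which requires $g(\theta)=c$. Hence $\theta=\theta'$, and $g_S$ is injective.

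**(iii) implies (i).** Let all $K\times K$ minors be nonzero at $\theta_0$. Suppose $g_S(\theta)=g_S(\theta')$ for some $K$-element set $S$ and some $\theta\ne\theta'$. Let $d=g(\theta)-g(\theta')$, which is nonzero.

Pick $j\notin S$, and a nonzero $\lambda$ supported on $S\cup\{j\}$ with $\lambda'Dg(\theta_0)=0$ and $\lambda_jd_j\ge0$. Its entries on $S\cup\{j\}$ are all nonzero. Choose $s\in\{-1,1\}^L$ that equals $\operatorname{sign}\lambda$ on $S\cup\{j\}$ and satisfies $s_\ell d_\ell\ge0$ for all $\ell$.

For $v\ne0$, the numbers $\lambda_\ell Dg_\ell(\theta_0)v$ sum to zero and are not all zero. So $\max_\ell s_\ell Dg_\ell(\theta_0)v>0$, and by compactness this is bounded away from zero on the unit sphere. Hence every $\vartheta\ne\theta_0$ near $\theta_0$ has $s_\ell(g_\ell(\vartheta)-g_\ell(\theta_0))>0$ for some $\ell$. Together with (6), this gives $\theta_0\in\text{FAS}(c)$ for $c=g(\theta_0)-\varepsilon s$ and small $\varepsilon>0$.

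Next we claim that

$$s_\ell(g_\ell(\vartheta)-g_\ell(\theta_0))\ge0\text{ for all }\ell\quad\text{implies}\quad\vartheta=\theta_0. \tag{7}$$

Such a $\vartheta$ has $\operatorname{sign}(g(\vartheta)-c)=s$, so it belongs to $\text{FAS}(c)$ by (iii). But $\theta_0$ dominates it unless $g(\vartheta)=g(\theta_0)$. This proves (7).

Finally, let $\tilde c=g(\theta_0)+ts$, with $t>0$ so large that $g-\tilde c$ has sign vector $-s$ at $\theta_0$, $\theta$ and $\theta'$. Any $\vartheta$ with $|g(\vartheta)-\tilde c|\le|g(\theta_0)-\tilde c|$ satisfies the premise of (7). So $\theta_0\in\text{FAS}(\tilde c)$, and then $\theta'\in\text{FAS}(\tilde c)$ by (iii). However,

$$|g(\theta)-\tilde c|=|g(\theta')-\tilde c|-|d|,$$

so $\theta$ dominates $\theta'$. This contradiction shows that every $g_S$ is injective. ∎

## Appendix C: Proofs for Section 3

**Proof of corollary 1.** Take $F(b)=(\psi-\Pi b,\ \alpha'b)$. Its minors are constant and $\Pi$ has rank $K$, so A1–A4 hold. A nonempty cell $\Theta(s)$ is a polyhedron with recession cone $C(s)$. Hence it is a bounded set if and only if $s$ is bounded. Parts 1 and 2 now follow from theorems 1 and 2.

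For part 3, each set $\mathcal L$ of $K+1$ instruments supports a circuit $\lambda$, unique up to scale, and every circuit arises in this way. The sum $\sum_\ell\lambda_\ell g_\ell(b)=\lambda'\psi$ does not depend on $b$. Choose the sign of $\lambda$ so that $\lambda'\psi\ge0$.

If $\lambda'\psi>0$, then $\mathcal P_{-\lambda}$ is empty. The affine functions $\lambda_\ell g_\ell(b)/\lambda'\psi$, for $\ell\in\mathcal L$, sum to one. The $\ell$th equals one at $\beta_{\mathcal L\setminus\{\ell\}}$ and zero at the other $K$ estimands. They are therefore barycentric coordinates for these $K+1$ points, and $\mathcal P_\lambda$ is their convex hull.

If $\lambda'\psi=0$, then $\mathcal P_\lambda=\mathcal P_{-\lambda}=\{b:g_{\mathcal L}(b)=0\}$. This is a single point, equal to every $\beta_{\mathcal L\setminus\{\ell\}}$. In both cases, theorem 1.3 gives the result. ∎

**Proof of corollary 2.** By A1, $\Pi$ has rank $p$. Take $R=\mathbb R^L\times\Sigma$. If $F(\beta,\sigma)$ stays in a compact subset of $R$, then $\sigma$ stays in a compact subset of $\Sigma$. So $\Pi\beta$, and hence $\beta$, stays bounded. Thus A3 holds, and theorem 2 gives the claim about $\sigma$.

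By theorem 2, $h(\text{FAS})$ is a compact interval. By theorem 1, each point $(\beta_T(\sigma),\sigma)$ with $\sigma\in\Sigma_T$ is in the FAS. So it suffices to show that both endpoints are attained at such points.

Let an endpoint be attained at $(\beta^*,\sigma^*)\in\Theta(s)$, with $s$ bounded. The slice $\{\beta:(\beta,\sigma^*)\in\Theta(s)\}$ is a nonempty compact polyhedron, and $h(\cdot,\sigma^*)$ is affine. Hence the same value is attained at a vertex of the slice. At a vertex, $p$ linearly independent constraints bind. So the vertex equals $\beta_T(\sigma^*)$ for some $T$ with $\Pi_T$ invertible, and $\sigma^*\in\Sigma_T$. ∎

**Proof of corollary 3.** *Parts 1 and 2.* A $K$-element subvector of $F$ that includes $\sigma$ has the form $(g_T,\sigma)$. Its Jacobian determinant is the constant $\pm\det\Pi_T$, so it satisfies A2.

For a set $S$ of $p+1$ instruments, $\det Dg_S=\pm\Delta_S'(\sigma)$. So $S$ is a basis if and only if $\Delta_S$ is not constant, and A1 says that at least one such set exists.

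Let $S$ be an instrument basis. Then $\Pi_S$ has rank $p$, and a vector $x$ lies in its range if and only if $\det[\Pi_S\ \ x]=0$. Hence $g_S(\cdot,\sigma)=0$ is solvable if and only if $\Delta_S(\sigma)=0$.

Likewise, $g_S(\beta,\sigma)=g_S(\beta',\sigma')$ holds if and only if

$$\Delta_S(\sigma)=\Delta_S(\sigma')\quad\text{and}\quad\beta'-\beta=(\Pi_S'\Pi_S)^{-1}\Pi_S'\big(\psi_S(\sigma')-\psi_S(\sigma)\big).$$

Since $\psi$ is continuous, $g_S$ is locally injective if and only if $\Delta_S$ is. For a continuous function on an interval, local injectivity is equivalent to strict monotonicity.

*Part 3.* The formula for $\sigma$ follows from corollary 2. Fix $T$ with $\Pi_T$ invertible. The kernel of $G_T$ is spanned by a vector $v$ whose $\sigma$-coordinate is one. Let $J$ be the set of instruments $\ell$ with $G_\ell v\ne0$. These are the instruments for which $T\cup\{\ell\}$ is a basis, and $J$ is nonempty by A1.

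Let $\theta=(\beta_T(\sigma),\sigma)$ and $s=\operatorname{sign}g(\theta)$. For $\ell\in J$, the difference $F(\theta)-F(\theta_{T\cup\{\ell\}})$ vanishes on $T$. By proposition 2, it has the sign vector of $\tau Gv$ for some scalar $\tau$. Its last coordinate shows that $\tau$ has the sign of $\sigma-\sigma_{T\cup\{\ell\}}$. Therefore

$$s_\ell=\operatorname{sign}(G_\ell v)\cdot\operatorname{sign}(\sigma-\sigma_{T\cup\{\ell\}}),\qquad \ell\in J.$$

Since $s_T=0$, the cone $C(s)$ lies in the span of $v$, and instruments outside $J$ place no further restriction on it. So $v\in C(s)$ if and only if $\sigma>\sigma_{T\cup\{\ell\}}$ for all $\ell\in J$. Similarly, $-v\in C(s)$ if and only if $\sigma<\sigma_{T\cup\{\ell\}}$ for all $\ell\in J$. Hence $s$ is bounded exactly when $\sigma$ lies between the smallest and the largest of these roots. ∎
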